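# Certifying Models Learned from Uncertain Data: From Sound to Tight, in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tightly one can bound the predictions of all models trained on the possible worlds of an uncertain dataset. For ridge regression, the answer is governed by the *rank* $k$ of the uncertainty and not by the dimension. Uniform $\ell_\infty$ perturbation of the whole training set has rank one. Missing values with $k$ missingness patterns, or in $k$ columns, have rank at most $k$.

For each fixed $k$ we give a deterministic algorithm whose running time is polynomial in the size $N$ of the instance, the magnitude of the data, and the inverses of the regularization coefficient and the accuracy. It returns an interval that contains every possible prediction. Up to the accuracy, the interval contains only predictions that become possible when the uncertainty is enlarged by a factor $O(k\sqrt{\log N})$. The uncertainty need not be small.

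Three hardness results delimit this theorem. The exponent $1/2$ of the logarithm is optimal. For unbounded rank, every enlargement factor is NP-hard to achieve. For every smooth convex loss that is not quadratic, including the logistic loss, every polynomial factor is NP-hard to achieve already at rank one.

## 1 Introduction

This paper asks how much precision must be given up in order to learn from uncertain data efficiently. Under possible world semantics, a dataset with missing or imprecise cells stands for all of its completions. Each completion yields a model, and each test point therefore has a range of possible predictions.

Zhu, Feng, Glavic and Salimi [1] introduced ZORRO, which encloses this range for ridge regression by executing gradient descent on zonotopes. The enclosure is sound, but its excess over the true range is not bounded. Below a data-dependent regularization threshold, it may also require exponentially many splits. When such a method fails to certify a prediction, the user cannot tell whether the data or the method is at fault. The extension to other learners is left open in [1].

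We seek certificates whose failure is informative: either the prediction is certified, or it really is unstable under moderately larger uncertainty. We determine the necessary enlargement up to lower-order factors, and we show that it depends sharply on the pattern of the uncertainty and on the loss.

**Contributions.**

1. We describe the possible ridge models, up to a factor 3 in the radius, by norm inequalities and only $k$ quadratic equations, however many cells are uncertain (Proposition 3.1).
2. We give a certifier that is tight up to an enlargement $O(k\sqrt{\log N})$, in any dimension and with no regularization threshold (Theorem 4.6).
3. We prove that an enlargement $(\log N)^{1/2-\gamma}$ is hard at rank two, and that every enlargement is hard at unbounded rank (Theorems 5.1 and 5.2).
4. We prove that no comparable certifier exists for any smooth convex non-quadratic loss, unless P = NP (Theorem 5.3).

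**Related Work.** Meyer et al. [2] treat linear regression with uncertain labels, where the model is linear in the uncertainty. For uncertain features, ZORRO [1] and abstract gradient training [3] are sound but have no approximation guarantee. Mixed-integer formulations [4] are exact but have no polynomial time bound. Recent work also bounds retraining regret [5] and characterizes population identified sets [6]. Interval linear systems and interval least squares are NP-hard in general [7, 8]. We know of no published polynomial-time certifier with a tightness guarantee for arbitrarily large feature uncertainty in unbounded dimension.

Our description of possible models is in the spirit of the Oettli–Prager theorem for linear systems [9]. It uses an entrywise version of a two-sided interpolation formula from backward error analysis [10]. Measuring conservatism by enlarging the uncertainty is standard in robust optimization [11].

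Semidefinite rounding loses a logarithmic factor with many convex quadratic constraints and at most one indefinite constraint [11, 12]. Its gap can be unbounded with several indefinite constraints [13]. A fixed number of quadratic equations can be solved in polynomial time if there are no further constraints [14]. We need both kinds of constraints at once. We draw on three ideas: well-spread semidefinite solutions can be turned into real solutions [15]; a dual solution can be used to improve a guessed center, as in robust mean estimation [16]; and the volume argument of the ellipsoid method. Theorem 5.1 rests on a theorem of Minzer and Zheng [17].

## 2 Notation, Problem Formulation and Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|E\|_{\max}=\max_{i,j}|E_{ij}|$. A dataset is a matrix $D=[X\ \,y]\in\mathbb R^{n\times(d+1)}$. For $\lambda>0$, its ridge model is
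$$w(D)=\arg\min_w\ |Xw-y|^2+\lambda|w|^2 .$$

### 2.1 Possible Worlds of Bounded Rank

**Definition 2.1 (Possible datasets and models).** Uncertainty of *rank $k$* is given by matrices $A_a\in\mathbb R^{n\times n_a}$ and $B_a\in\mathbb R^{d_a\times(d+1)}$ for $a=1,\dots,k$. The possible datasets at radius $\delta$ form the zonotope
$$\mathcal D_\delta=\Big\{D+\sum_{a=1}^kA_aE_aB_a\ :\ \|E_a\|_{\max}\le\delta\Big\}.$$
The possible models are $\mathcal W_\delta=\{w(D'):D'\in\mathcal D_\delta\}$. The prediction range of a test point $x$ is $V_\delta(x)=\{x\cdot w:w\in\mathcal W_\delta\}$.

The actual uncertainty is normalized to $\delta=1$. By continuity, $V_\delta(x)$ is an interval containing $x\cdot w(D)$.

The perturbations themselves may have full matrix rank. For example, let each cell vary independently within a radius $\Delta_{ij}$. If $\Delta=\sum_{a\le k}\alpha_a\beta_a^T$ with nonnegative vectors $\alpha_a,\beta_a$, we can take $A_a=\operatorname{diag}\alpha_a$ and $B_a=\operatorname{diag}\beta_a$. This covers the following cases.

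- Perturbing all cells, or chosen columns of chosen rows with one radius per column, has rank one. This includes the prediction robustness experiments of [1].
- Missing values with $k$ distinct missingness patterns, each value ranging over its column's domain, have rank at most $k$.
- Arbitrary intervals confined to a total of $k$ rows and columns have rank at most $k$.

Non-diagonal $A_a$ and $B_a$ express correlated errors.

### 2.2 Sound and Tight Approximation

**Definition 2.2 (Tight certifier).** A certifier is *$\rho$-tight* if, given an instance, a test point $x$ and $\varepsilon\in(0,1]$, it returns an interval $I$ with
$$V_1(x)\ \subseteq\ I\ \subseteq\ V_\rho(x)+[-\varepsilon,\varepsilon].$$

The first inclusion is soundness. By the second, every bound on the prediction that holds with margin $\varepsilon$ at radius $\rho$ is certified. Taking $x$ to be a coordinate vector covers single coefficients, such as treatment effects.

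Let $N=n+d+\sum_a(n_a+d_a)$. Let $\kappa\ge2$ bound $\lambda$, $1/\lambda$ and the absolute values of all entries of $D,A_a,B_a,x$. *Efficient* means polynomial in $N$, $\kappa$ and $1/\varepsilon$. As is usual for semidefinite rounding, the algorithm is stated in exact real arithmetic, and solving a semidefinite program (SDP) of polynomial size counts as a polynomial-time step. All hardness results hold with $\kappa$ and $1/\varepsilon$ polynomial in $N$.

## 3 Describing the Possible Models of Ridge Regression

Put $v=(w,-1)$, and let $\Pi$ delete the last coordinate of a vector. The model of a world $D'$ is determined by $r=D'v$ and $\Pi D'^Tr+\lambda w=0$. The matrix $E_a$ enters these equations only through the two vectors $p_a=E_aB_av$ and $q_a=E_a^TA_a^Tr$.

We therefore treat $p=(p_a)$ and $q=(q_a)$ as free variables, and define $w$ and $r$ by
$$r=Dv+\sum_aA_ap_a,\qquad \Pi\Big(D^Tr+\sum_aB_a^Tq_a\Big)+\lambda w=0.\tag{1}$$
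Since $X^TX+\lambda I$ is invertible, $w$ and $r$ are affine functions of $(p,q)$. So are
$$u_a=B_av\qquad\text{and}\qquad s_a=A_a^Tr .$$

**Proposition 3.1.** Let $\mathcal W'_\delta$ be the set of all $w(p,q)$ such that, for every $a$,
$$\|p_a\|_\infty\le\delta\|u_a\|_1,\qquad \|q_a\|_\infty\le\delta\|s_a\|_1,\qquad p_a\cdot s_a=q_a\cdot u_a .\tag{2}$$
Then $\mathcal W_\delta\subseteq\mathcal W'_\delta\subseteq\mathcal W_{3\delta}$.

The proof is in Appendix A. Each error symbol occurs twice in the normal equations. The proposition says that, up to a factor 3, one scalar equation per block captures all of this dependence.

## 4 Efficient Tight Approximation for Ridge Regression

Once the $2k$ norms on the right of the inequalities in (2) are guessed up to a factor 2, a problem of the following kind remains. We write $\hat z=(1,z)$, index its coordinates by $0,\dots,m$, and regard affine functions of $z$ as linear functions of $\hat z$.

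**Definition 4.1 (Quadratic system).** A quadratic system consists of an affine subspace $\mathcal L\subseteq\mathbb R^m$, vector-valued affine maps $f_1,\dots,f_{2k}$, a tolerance $\zeta\in(0,1/2]$, and a map $Q(\hat z)=(\hat z^TM_a\hat z)_{a\le k}$ with $M_a$ symmetric and $\|M_a\|\le1$. A point $z\in\mathcal L$ is

- an *exact solution* if $\|z\|_\infty\le1$, $\|f_b(\hat z)\|_1\ge1$ for all $b$, and $Q(\hat z)=0$;
- a *relaxed solution* if $\|z\|_\infty\le C_0\sqrt{\log(2km)}$, $\|f_b(\hat z)\|_1\ge1/(480k)$ for all $b$, and $|Q(\hat z)|\le\zeta$.

Here $C_0$ is a sufficiently large absolute constant. Proofs for this section are in Appendices B and C.

### 4.1 Rounding a Semidefinite Relaxation

For a symmetric matrix $Y$, write $Q(Y)=(\operatorname{tr}M_aY)_{a\le k}$. Let $f_{bj}$ denote the rows of $f_b$. Let $F_0$ be the set of $Z\succeq0$ such that
$$Z_{00}=1,\qquad Z_{ii}\le1,\qquad Q(Z)=0,\qquad \sum_j\sqrt{f_{bj}^TZf_{bj}}\ge1\ \text{ for all }b,$$
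and $l^TZl=0$ for each equation $l\cdot\hat z=0$ defining $\mathcal L$. This set is compact, convex and SDP-representable. It contains $\hat z\hat z^T$ for every exact solution $z$.

A Gaussian vector with second moment $Z\in F_0$ satisfies the equations only on average. With $\mathbb B$ the unit ball of $\mathbb R^k$, the room available for correcting it is measured by
$$T(Z)=\{Q(Y):-Z\preceq Y\preceq Z\}+\zeta\mathbb B,\qquad T(F)=\bigcup_{Z\in F}T(Z).$$
The set of pairs $(Z,t)$ with $t\in T(Z)$ is convex. Hence $T(F)$ is a symmetric convex body for every nonempty compact convex $F\subseteq F_0$. Since $|\operatorname{tr}M_aY|\le\operatorname{tr}Z\le m+1$,
$$\zeta\mathbb B\subseteq T(F)\subseteq r_0\mathbb B,\qquad r_0=\sqrt k\,(m+1)+1.\tag{3}$$

Fix $\theta=1/(4k^2)$ and $\sigma=10^{-4}k^{-3}$, and define $\eta$ by $k(k+1)^2\sqrt{18k\eta}=\theta\sigma/20$. Thus $1/\eta$ is polynomial in $k$.

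**Definition 4.2 (Frame).** A *frame* for $F$ is a pair $(J,R)$, with $J$ an invertible $k\times k$ matrix and $R\succeq0$, such that
$$T(F)\subseteq J\mathbb B,\qquad -R^2\preceq M'_a\preceq R^2\ \text{ for all }a,\qquad \operatorname{tr}(R^2Z)\le2k\ \text{ for all }Z\in F.$$
Here $M'_a$ is the matrix of the $a$th component of $J^{-1}Q$. A point $Z\in F$ is *flexible* if $\theta Je_a\in T(Z)$ for all $a$. It is *concentrated at* $c\in\mathbb R^{1+m}$ if
$$C_c(Z):=(R-ce_0^T)\,Z\,(R-ce_0^T)^T\preceq\eta I .$$

**Lemma 4.3.** Let $F'\subseteq F\subseteq F_0$ be nonempty sets obtained from $F_0$ by adding linear inequalities.

1. If $T(F)\subseteq J\mathbb B$, one can compute $R$ such that $(J,R)$ is a frame for $F$.
2. If in addition $F'$ has no flexible point, one can compute $J'$ with $T(F')\subseteq J'\mathbb B$ and $|\det J'|\le\frac12|\det J|$.

Concentration makes the rounding error small, and flexibility allows it to be cancelled.

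**Proposition 4.4.** If a point of $F$ is flexible and concentrated at some $c$, then the system has a relaxed solution.

### 4.2 Searching for a Point That Can Be Rounded

If no flexible point is concentrated at $c$, duality gives a quadratic inequality that all flexible points violate. An exact solution may satisfy this inequality. In that case we impose it, and $J$ shrinks. Otherwise the inequality reveals a short list of directions, one of which moves $c$ toward the solution.

> **Algorithm 1.** $\textsf{Search}(F,J,R,c,j)$
>
> 1. If $F$ has a flexible point concentrated at $c$, **accept**.
> 2. Otherwise, compute $W\succeq0$ with $\operatorname{tr}W=1$ and $\operatorname{tr}(WC_c(Z))>\eta$ for all flexible $Z\in F$.
> 3. *Cut.* Let $F'=\{Z\in F:\operatorname{tr}(WC_c(Z))\le\eta\}$. If $F'\ne\emptyset$, compute a frame $(J',R')$ for $F'$ with $|\det J'|\le\frac12|\det J|$, and call $\textsf{Search}(F',J',R',0,0)$.
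> 4. *Move.* If $j+1\le4k/\eta$, take an orthonormal eigenbasis of $W$. For each basis vector $b$ with eigenvalue at least $\eta/(4k)$, and for each sign, call $\textsf{Search}(F,J,R,c\pm\sqrt{\eta/2}\,b,j+1)$.
>
> The first call uses $F_0$, a frame with $J=r_0I$, $c=0$ and $j=0$. **Reject** if $F_0=\emptyset$ or if no call accepts.

**Proposition 4.5.** Algorithm 1 makes at most $(m/\zeta)^{\operatorname{poly}(k)}$ calls. It accepts if the system has an exact solution. If it accepts, the system has a relaxed solution.

Together with the description in Section 3, this gives the main result.

**Theorem 4.6 (Tight certification in any dimension).** There is an absolute constant $C$ such that ridge regression with uncertainty of rank $k$ has a deterministic $\rho$-tight certifier with
$$\rho=Ck\sqrt{\log N}$$
and running time $(N\kappa/\varepsilon)^{\operatorname{poly}(k)}$.

More generally, let $\Lambda\subseteq\mathbb R^d$ be any affine subspace. In the same time one can output a true statement among the following two: "$\mathcal W_1\cap\Lambda=\emptyset$" and "$\operatorname{dist}(\mathcal W_\rho,\Lambda)\le\varepsilon$".

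The second part covers joint predictions on any number of test points. It also covers the question of whether a given model is possible.

## 5 Limits of Tight Approximation

We now examine the enlargement factor, the rank and the loss in turn. All three results use independent intervals. Proofs are in Appendix D.

**Theorem 5.1 (The factor).** For every $\gamma\in(0,1/2)$, $(\log N)^{1/2-\gamma}$-tight certification of ridge regression is NP-hard under quasi-polynomial reductions. This holds with two uncertain columns, and hence at rank two.

**Theorem 5.2 (The rank).** Without a bound on the rank, $\rho$-tight certification of ridge regression is NP-hard for every $\rho\ge1$, even one that grows arbitrarily with the instance. This holds with $\lambda=1$ and at most one uncertain cell in each row and column.

**Theorem 5.3 (The loss).** Let $\ell:\mathbb R\to\mathbb R$ be convex and $C^4$, and not a polynomial of degree at most two. Consider the learner
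$$\arg\min_w\ \sum_i\ell(x_i\cdot w-y_i)+\lambda|w|^2 .$$
For every constant $c>0$, $N^c$-tight certification is NP-hard at rank one. The same holds for $\ell_2$-regularized logistic regression with certain labels $\pm1$ and one uncertain feature column.

## 6 Conclusions, Limitations and Broader Impacts

Ridge regression can be certified in any dimension, for uncertainty of any size and bounded rank, at the price of an essentially optimal enlargement of order $\sqrt{\log N}$. Methods for arbitrary missingness patterns, or for other smooth convex losses, can be sound and efficient. Unless P = NP, they cannot also be tight on all inputs. A failed certificate in those settings should not be read as evidence that the data are inadequate.

Our algorithm settles a question of complexity and is not a practical system. Its exponent is large even for $k=1$, and it is polynomial in $\kappa/\varepsilon$ rather than in $\log(\kappa/\varepsilon)$. We do not show that the exponent or the enlargement must grow with $k$. We prove optimality of the enlargement only from rank two on, and Theorem 5.3 does not cover nonsmooth losses.

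## A Reconstructing a Possible World

For a nonzero vector $u$, let $u^\circ=\operatorname{sign}(u)/\|u\|_1$. Then $u^\circ\cdot u=1$ and $\|u^\circ\|_\infty=1/\|u\|_1$.

**Lemma A.1.** Let $u,s\neq0$, $\|p\|_\infty\le\delta\|u\|_1$ and $\|q\|_\infty\le\delta\|s\|_1$. The matrix
$$E=p\,u^{\circ T}+s^\circ q^T-(q\cdot u)\,s^\circ u^{\circ T}$$
satisfies $\|E\|_{\max}\le3\delta$, $Eu=p$, and $E^Ts=q+(p\cdot s-q\cdot u)\,u^\circ$.

*Proof.* The two identities follow by multiplying out. Each of the three terms has entries of absolute value at most $\delta$. For the last term, use $|q\cdot u|\le\delta\|s\|_1\|u\|_1$. ∎

*Proof of Proposition 3.1.* Take a world of radius $\delta$, with its model $w$ and residual $r$. The vectors $p_a=E_au_a$ and $q_a=E_a^Ts_a$ satisfy (1) and (2). This gives the first inclusion.

Conversely, assume (2). If $u_a,s_a\ne0$, Lemma A.1 gives $E_a$ with $\|E_a\|_{\max}\le3\delta$, $E_au_a=p_a$ and $E_a^Ts_a=q_a$. If $u_a=0$ then $p_a=0$, and if $s_a=0$ then $q_a=0$, so the same formula works with $0^\circ=0$. Now (1) is the system of normal equations of $D+\sum_aA_aE_aB_a$. ∎

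## B Frames and Rounding

### B.1 Proof of Lemma 4.3

*Part 1.* For $Z\in F$, the assumption $T(F)\subseteq J\mathbb B$ and SDP duality give
$$1\ \ge\ \max_{-Z\preceq Y\preceq Z}\operatorname{tr}(M'_aY)\ =\ \inf\{\operatorname{tr}(KZ):K\succeq M'_a,\ K\succeq-M'_a\}.$$
There is no duality gap, because the program on the right is strictly feasible.

Since $F$ is compact and convex, the minimax theorem gives a single $K_a\succeq\pm M'_a$ with $\operatorname{tr}(K_aZ)\le2$ for all $Z\in F$. Dualizing the maximum over $F$ makes the search for $K_a$ an SDP. Each $K_a$ is positive semidefinite, so $R=(\sum_aK_a)^{1/2}$ works.

*Part 2.* Suppose that for each $a$ some $Z_a\in F'$ has $k\theta Je_a\in T(Z_a)$. Every $T(Z)$ contains $0$, so the average of the $Z_a$ would be a flexible point of $F'$. Hence some $k\theta e_a$ lies outside the symmetric convex body $J^{-1}T(F')$.

Projecting this point onto the body gives a unit vector $h$ with $|h\cdot t|\le k\theta$ for all $t$ in the body. The body also lies in $\mathbb B$. It is therefore contained in the ellipsoid
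$$\Big\{t:\ \Big(1-\frac1k\Big)|t|^2+\frac{(h\cdot t)^2}{k^3\theta^2}\le1\Big\}.$$
The volume of this ellipsoid, relative to $\mathbb B$, is at most $\sqrt e\,k^{3/2}\theta<1/2$. Let $J'\mathbb B$ be its image under $J$. ∎

### B.2 Proof of Proposition 4.4

Let $Z$ be flexible and concentrated at $c$. Choose matrices $Y_a$ with $-Z\preceq Y_a\preceq Z$ and
$$Q(Y_a)=\theta Je_a+\omega_a,\qquad|\omega_a|\le\zeta .$$

**A family of Gaussian vectors.** Since $Z_{00}=1$, we can write $Z=GG^T$ with $G=[\,Ze_0\ \ G'\,]$, where $G'$ has $m$ columns and its row $0$ vanishes. Then $(R-ce_0^T)G'=RG'$, so concentration gives
$$\|RG'\|\le\sqrt\eta .\tag{4}$$
Write $Y_a=GH_aG^T$ with $H_a$ symmetric and $\|H_a\|\le1$. Separating coordinate $0$, put
$$H_a=\begin{pmatrix}\chi_a&h_a^T\\h_a&H'_a\end{pmatrix},\qquad L_a=\begin{pmatrix}\chi_a/2&0\\h_a&H'_a/2\end{pmatrix},\qquad L_0=I .$$
For $a\ge1$ we have $L_a+L_a^T=H_a$ and $\|L_a\|\le3/2$.

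Let $g\in\mathbb R^m$ be standard Gaussian and $\hat g=(1,g)$, so that $\mathbb E\,\hat g\hat g^T=I$. For $\tau\in\sigma\mathbb B$, define
$$\xi_a=GL_a\hat g\quad(0\le a\le k),\qquad \xi(\tau)=\xi_0+\sum_{a=1}^k\tau_a\xi_a .$$
With $L=\sum_{a\ge1}\tau_aL_a$,
$$\mathbb E\,\xi(\tau)\xi(\tau)^T=Z+\sum_a\tau_aY_a+GLL^TG^T,\qquad 0\preceq GLL^TG^T\preceq\tfrac94k\sigma^2Z .\tag{5}$$

**Four events.** Put $\sigma_{bj}=(f_{bj}^TZf_{bj})^{1/2}$ and $S_b=\sum_j\sigma_{bj}\ge1$. Each of the following events has probability at least $0.9$.

*(E1) For an absolute constant $C_1$, $\|\xi_a\|_\infty\le C_1\sqrt{\log(2km)}$ for $0\le a\le k$.*

Every coordinate is Gaussian with second moment at most $9/4$, so a union bound suffices.

*(E2) $\|f_b(\xi_0)\|_1\ge S_b/(160k)$ for all $b$.*

A Gaussian variable with second moment $1$ has density at most $1$ on $[-1/4,1/4]$. This is clear if its variance is at least $1/4$. Otherwise its mean is more than $0.6$ away from that interval, and a Gaussian density at distance $t$ from the mean is at most $1/(t\sqrt{2\pi e})$.

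Call an index $j$ bad if $|f_{bj}\cdot\xi_0|<\sigma_{bj}/(80k)$. Each index is bad with probability at most $1/(40k)$. By Markov's inequality, the bad indices carry more than half of $S_b$ with probability at most $1/(20k)$. A union bound over the $2k$ values of $b$ gives the claim.

*(E3) $\sum_{a\ge1}\|f_b(\xi_a)\|_1\le30k^2S_b$ for all $b$.*

We have $\mathbb E\|f_b(\xi_a)\|_1\le\frac32S_b$. Apply Markov's inequality to $\sum_{b}\sum_{a\ge1}\|f_b(\xi_a)\|_1/S_b$, whose mean is at most $3k^2$.

*(E4) The $k(k+1)^2$ numbers $\xi_a^TM'_i\xi_{a'}$, for $0\le a,a'\le k$ and $1\le i\le k$, have total absolute deviation from their means at most $\theta\sigma/2$.*

By the definition of a frame, $M'_i=RU_iR$ with $\|U_i\|\le1$. By (4) and the triangular shape of $L_a$, the map $g\mapsto R\xi_a$ is $\sqrt\eta$-Lipschitz. Also
$$\mathbb E|R\xi_a|^2\le\tfrac94\operatorname{tr}(R^2Z)\le\tfrac92k .$$
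The Gaussian Poincaré inequality $\operatorname{Var}\varphi(g)\le\mathbb E|\nabla\varphi(g)|^2$ therefore gives
$$\operatorname{Var}(\xi_a^TM'_i\xi_{a'})\le\eta\,\mathbb E\big(|R\xi_a|+|R\xi_{a'}|\big)^2\le18k\eta .$$
By the choice of $\eta$, the expected total deviation is at most $\theta\sigma/20$. Markov's inequality gives the claim.

**Cancelling the error.** Fix $g$ for which all four events hold. Define a continuous map $\Psi$ on $\sigma\mathbb B$ by
$$J^{-1}\Big(Q(\xi(\tau))-\sum_a\tau_a\omega_a\Big)=\theta\tau+\Psi(\tau).$$
Recall that $Q(Z)=0$ and $T(Z)\subseteq J\mathbb B$. Hence (5) and (E4) give
$$|\Psi(\tau)|\le\tfrac94k\sigma^2+\theta\sigma/2\le\theta\sigma .$$
By Brouwer's theorem, $-\Psi/\theta$ has a fixed point $\tau\in\sigma\mathbb B$. At this point $Q(\xi(\tau))=\sum_a\tau_a\omega_a$, which has norm at most $\sqrt k\,\sigma\zeta\le\zeta/4$.

By (E1), $\|\xi(\tau)\|_\infty\le2C_1\sqrt{\log(2km)}$. By (E2) and (E3),
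$$\|f_b(\xi(\tau))\|_1\ge S_b\Big(\frac1{160k}-30k^2\sigma\Big)\ge\frac1{320k}.$$
The vector $\xi(\tau)$ lies in the range of $G$, so it satisfies the equations of $\mathcal L$. Its coordinate $0$ equals $1+\sum_a\tau_a\chi_a/2\in[1/2,3/2]$. Dividing by this coordinate gives a relaxed solution with $C_0=4C_1$. ∎

## C Correctness of the Certifier

### C.1 Proof of Proposition 4.5

**The steps are well defined.** The flexible points form a compact convex SDP-representable set, and $C_c$ is linear. So step 1 is an SDP.

Suppose step 1 does not accept. If there are no flexible points, any $W\succeq0$ of trace one works in step 2. Otherwise the minimum of $\lambda_{\max}(C_c(Z))$ over flexible $Z$ exceeds $\eta$, and the minimax theorem supplies $W$. In both cases $F'$ has no flexible point, so Lemma 4.3 applies in step 3.

**Number of calls.** Each cut at least halves $|\det J|$. By (3), a path in the recursion tree has at most $k\log_2(r_0/\zeta)$ cuts. It has at most $4k/\eta$ consecutive moves. Since $\operatorname{tr}W=1$, each call has at most $1+8k/\eta$ children. The tree therefore has size $(m/\zeta)^{\operatorname{poly}(k)}$.

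**Acceptance.** If the algorithm accepts, Proposition 4.4 gives a relaxed solution.

Now let $z$ be an exact solution. Call a node of the tree *good* if
$$\hat z\hat z^T\in F\qquad\text{and}\qquad|R\hat z-c|^2\le2k-j\eta/2 .$$
When $c=0$ and $j=0$, the first condition implies the second, by the definition of a frame. In particular the root is good.

Consider a good node that does not accept, and put $y=R\hat z-c$. If $y^TWy\le\eta$, then $\hat z\hat z^T\in F'$, and the cut child is good.

Otherwise $y^TWy>\eta$. Since $|y|^2\le2k$, the eigenvalues of $W$ below $\eta/(4k)$ contribute at most $\eta/2$ to $y^TWy$. So one of the remaining eigenvectors $b$ has $(b\cdot y)^2>\eta/2$. Moving $c$ by $\sqrt{\eta/2}\,b$ with the correct sign decreases $|y|^2$ by at least $\eta/2$. This forces $j+1\le4k/\eta$, so the corresponding child exists and is good.

Every good node thus accepts or has a good child. The tree is finite, so some node accepts. ∎

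### C.2 Proof of Theorem 4.6

Here "bounded" means at most $(N\kappa)^{O(1)}$ in absolute value, with an absolute exponent. The coefficients of the affine functions $w,r,u_a,s_a$ of $(p,q)$ are bounded. So are the model and the residual of every world of radius $1$, because $\lambda|w(D')|^2\le|y'|^2$.

**The systems.** Let $\nu=\varepsilon(N\kappa)^{-C_2}$ for a large constant $C_2$. To keep the norms away from zero, pad the vectors as $\bar u_a=(u_a,\nu)$ and $\bar s_a=(s_a,\nu)$.

Enumerate all bounded choices of $\alpha_a,\beta_a\in\{\nu,2\nu,4\nu,\dots\}$. There are $O(\log(N\kappa/\varepsilon))^{2k}$ of them. For each choice, form a quadratic system as follows.

- The variables are $z=\big(p_a/(2\alpha_a),\ q_a/(2\beta_a)\big)_{a\le k}$, so $m\le N$.
- The subspace is $\mathcal L=\{z:w\in\Lambda\}$.
- The maps $f_b$ are $\bar u_a/\alpha_a$ and $\bar s_a/\beta_a$.
- The equations are $Q_a=(p_a\cdot s_a-q_a\cdot u_a)/\Gamma$, where $\Gamma\ge1$ is bounded and makes $\|M_a\|\le1$.
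- The tolerance is $\zeta=\nu^2/\Gamma$.

Run Algorithm 1 on each system.

**If every run rejects, then $\mathcal W_1\cap\Lambda=\emptyset$.** A model in $\mathcal W_1\cap\Lambda$ gives $(p,q)$ satisfying (2) with $\delta=1$. Take the choice with $\alpha_a\le\|\bar u_a\|_1\le2\alpha_a$ and $\beta_a\le\|\bar s_a\|_1\le2\beta_a$. Then $z$ is an exact solution, and that run accepts.

**If some run accepts, then $\operatorname{dist}(\mathcal W_\rho,\Lambda)\le\varepsilon$.** A relaxed solution gives $(p,q)$ with $w\in\Lambda$ and
$$\|p_a\|_\infty\le\rho_0\|\bar u_a\|_1,\qquad\|q_a\|_\infty\le\rho_0\|\bar s_a\|_1,\qquad|p_a\cdot s_a-q_a\cdot u_a|\le\nu^2,$$
where $\rho_0=960\,C_0k\sqrt{\log(2km)}$. Choose $C$ so that $\rho\ge3\rho_0$.

Apply Lemma A.1 to $\bar u_a$, $\bar s_a$, $(p_a,0)$ and $(q_a,0)$, and delete the last row and column of the resulting matrix. Since $\|\bar u_a^\circ\|_\infty\le1/\nu$, this gives $E_a$ with
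$$\|E_a\|_{\max}\le\rho,\qquad\|E_au_a-p_a\|_\infty\le\rho\nu,\qquad\|E_a^Ts_a-q_a\|_\infty\le(\rho+1)\nu .$$
The world $D'=D+\sum_aA_aE_aB_a\in\mathcal D_\rho$ has bounded entries. By (1),
$$D'v-r=\sum_aA_a(E_au_a-p_a),\qquad\Pi D'^Tr+\lambda w=\Pi\sum_aB_a^T(E_a^Ts_a-q_a).$$
Hence the vector
$$\Pi D'^TD'v+\lambda w=(X'^TX'+\lambda I)\,(w-w(D'))$$
has norm at most $(N\kappa)^{O(1)}\nu$. For large $C_2$, it follows that $|w-w(D')|\le\varepsilon$. This proves the second part of the theorem.

**The interval.** We may assume $x\ne0$. Apply the second part to the hyperplanes $\Lambda_t=\{w:x\cdot w=t\}$, with accuracy $\varepsilon/(2+2|x|)$. Let $t_0=x\cdot w(D)$.

If $t>t_0$ is rejected, then $t>\max V_1(x)$, because $V_1(x)$ is an interval containing $t_0$. If $t$ is accepted, it lies within $\varepsilon/2$ of $V_\rho(x)$.

Bisect between $t_0$ and a bounded upper bound for $V_1(x)$. Raise the lower end on acceptance and lower the upper end on rejection, until the ends are within $\varepsilon/2$. The upper end then lies between $\max V_1(x)$ and $\max V_\rho(x)+\varepsilon$. The lower endpoint of $I$ is found in the same way. ∎

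## D Hardness Proofs

In this appendix, $n$ is the number of variables or vertices of the problem that we reduce from. The letters $e$ and $e'$ denote vectors of error symbols in $[-\delta,\delta]^n$.

### D.1 Proof of Theorem 5.1

For a matrix $A$ with zero diagonal, let $\mathrm{OPT}=\max_{e\in\{\pm1\}^n}e^TAe$. Minzer and Zheng [17, Theorem 1.4] prove that approximating $\mathrm{OPT}$ within a factor $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions.

Symmetrize $A$ and scale it so that $\|A\|_{\max}=1/(10n)$. Then $\|A\|\le1/10$. Also $\mathrm{OPT}\ge1/(5n)$, as one sees by fixing two signs and choosing the others at random. Since $e^TAe$ is multilinear, its maximum on $[-\delta,\delta]^n$ is $\delta^2\,\mathrm{OPT}$.

Define
$$P=\frac12\begin{pmatrix}I-A&-\frac45I\\-\frac45I&I\end{pmatrix},\qquad K=(P^{-1}-I)^{1/2},\qquad h=n^{-3}.$$
The eigenvalues of $P$ lie in $[0.05,0.95]$. Consider the ridge problem with $\lambda=1$, weights $(w_1,w_2,o)\in\mathbb R^{2+2n}$, and squared residuals
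$$(w_1-1)^2+(w_2-\tfrac12)^2+\big|h\,(w_1e,\ w_2e')+Ko\big|^2 .$$
Only the columns of $w_1$ and $w_2$ are uncertain.

We have $\min_o\big(|\xi+Ko|^2+|o|^2\big)=\xi^TP\xi$. Eliminating $o$ therefore gives
$$\begin{pmatrix}w_1\\w_2\end{pmatrix}=(2I+h^2G)^{-1}\begin{pmatrix}1\\1/2\end{pmatrix},\qquad G=\frac12\begin{pmatrix}e^T(I-A)e&-\frac45\,e\cdot e'\\-\frac45\,e\cdot e'&|e'|^2\end{pmatrix}.$$
Expanding the inverse, the prediction at $x=8h^{-2}(1,2,0,\dots,0)$ is
$$8h^{-2}+e^TAe-|e-e'|^2+O(h^2n^2\delta^4).$$
For $1\le\delta\le\log N$, we obtain
$$\max V_\delta(x)=8h^{-2}+\delta^2\,\mathrm{OPT}+o(n^{-2}).$$
This remains true after rounding the entries of $K$ to multiples of $n^{-6}$.

A $\rho$-tight certifier with $\rho\le\log N$ and $\varepsilon=n^{-2}$ thus approximates $\mathrm{OPT}$ within $O(\rho^2)$. Since $N=O(n)$, the theorem follows. ∎

### D.2 Proof of Theorem 5.2

The function $\varphi(t)=t/(1+t^2)$ maps $[-\delta,\delta]$ onto $[-1/2,1/2]$ for every $\delta\ge1$. We use it to make enlargement irrelevant, and then reduce from Max-Cut, as in [7].

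Let $A$ be the Laplacian of a graph on $n$ vertices whose maximum cut has size $\mu$. Then $\|A\|\le2n$. Since $A\succeq0$, the maximum of $s'^TAs$ over $s,s'\in[-1,1]^n$ is $4\mu$.

Put $h=1/(4n^2)$ and consider the ridge objective
$$\sum_i(e_iw_i-1)^2+\sum_j\big(e'_jw'_j-h(Aw)_j\big)^2+|w|^2+|w'|^2 .$$
Its uncertain cells form the diagonal of the feature matrix. At the minimum,
$$w'_j=h\,\varphi(e'_j)\,(Aw)_j,\qquad\Big(\operatorname{diag}(1+e_i^2)+h^2A\operatorname{diag}\big((1+e_j'^2)^{-1}\big)A\Big)w=e .$$
Applying $\varphi$ coordinatewise, we get $|w-\varphi(e)|\le h^2\|A\|^2\sqrt n/2$ for all real $e,e'$.

The prediction $(4/h)\sum_jw'_j$ therefore differs from $4\,\varphi(e')^TA\,\varphi(e)$ by at most $nh^2\|A\|^3\le1/2$. Thus $|\max V_\delta-4\mu|\le1/2$ for every $\delta\ge1$. With $\varepsilon=1$, the upper endpoint returned by any $\rho$-tight certifier determines $\mu$. ∎

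### D.3 Proof of Theorem 5.3

There is an open interval on which $\ell'''\neq0$. On it, $\ell''$ is nonnegative and strictly monotone, and hence positive. Fix a rational $t_0$ in this interval, and put
$$a=\ell''(t_0)>0,\qquad b=-\frac{\ell'''(t_0)}{4a}\neq0 .$$

We reduce from monotone 1-in-3 satisfiability [18]. The question is whether some $e\in\{\pm1\}^n$ has $e_i+e_{i'}+e_{i''}=-1$ for every clause. Let
$$\Phi(e)=b^2\sum_i(e_i^2-1)^2+\sum_{\text{clauses}}(e_i+e_{i'}+e_{i''}+1)^2 .$$
For a satisfiable formula, $\Phi$ has a zero in $[-1,1]^n$. Otherwise $\Phi\ge\min(1,b^2)/16$ on all of $\mathbb R^n$. Indeed, below this value each $e_i$ is at distance less than $1/4$ from its sign, and each clause sum is at distance less than $1/4$ from $-1$. The signs would then satisfy the formula.

**The dataset.** We specify a row by the argument $t_0+\tau$ of its loss, where $\tau$ is an affine function of the weights. Let $h>0$ be a small rational, and set $\lambda=h$.

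Each variable has a weight $u_i=hU_i$ and two rows, with $\tau=u_i-2he_i$ and $\tau=-u_i$. The label of the first row is uncertain with radius $2h$. No other cell is uncertain, so the rank is one. Put $U_0=1$.

A *squaring unit* has a weight $w$ and an input $s$, which is an affine function of other weights. It consists of four rows, with $\tau=w+s,\ w-s,\ -w,\ -w$. By Taylor's theorem, the derivatives of their total loss are
$$\partial_w=4a(w-bs^2)+O(|w|^3+|s|^3),\qquad\partial_s=O(|s|).\tag{6}$$

We use two layers of squaring units.

- For $0\le i\le n$, one unit has weight $v_i=h^4V_i$ and input $h^2U_i$.
- For each expression $S_j$, one unit has weight $o_j=h^{10}O_j$ and input $h^5S_j$. The $S_j$ are the differences $V_i-V_0$ for $i\ge1$, and the clause sums $U_i+U_{i'}+U_{i''}+U_0$.

The size $N$ is linear in the size of the formula and does not depend on $h$.

**The trained model.** Fix $e$ with $\|e\|_\infty\le N^c$. Use as coordinates on the weight space
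$$\mathbf d=\big(U_i-e_i,\ \ V_i-bU_i^2,\ \ O_j-bS_j^2\big).$$
This change of variables is triangular, and hence a homeomorphism. On the cube $\|\mathbf d\|_\infty\le1/2$, all of $U_i,V_i,O_j$ are polynomially bounded in $N$.

Write $\tilde O$ for bounds that hide a factor polynomial in $N$ and independent of $h$. For $h$ below a suitable inverse polynomial in $N$, Taylor's theorem and (6) give the partial derivatives of the full objective on this cube:
$$\begin{aligned}
\partial_{u_i}&=2ah\,(U_i-e_i)+\tilde O(h^2),\\
\partial_{v_i}&=4ah^4\,(V_i-bU_i^2)+\tilde O(h^5),\\
\partial_{o_j}&=4ah^{10}\,(O_j-bS_j^2)+\tilde O(h^{11}).
\end{aligned}$$
The error terms include the regularizer and the effect of later units through their inputs. The latter is $h\cdot\tilde O(h^2)+h^4\cdot\tilde O(h^5)$ for $u_i$, and $h\cdot\tilde O(h^5)$ for $v_i$.

Stationarity is therefore an equation $\mathbf d=\Psi(\mathbf d)$, where $\Psi$ is continuous and $\|\Psi\|_\infty=\tilde O(h)$. For small inverse-polynomial $h$, Brouwer's theorem gives a solution with $\|\mathbf d\|_\infty=\tilde O(h)$. By strict convexity, this solution is the trained model.

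Choose the test point whose prediction is
$$\operatorname{sign}(b)\,h^{-10}\sum_jo_j=|b|\,\Phi(e)+\tilde O(h).$$
For a satisfiable formula, $\min V_1\le\tilde O(h)$. Otherwise $\min V_{N^c}\ge|b|\min(1,b^2)/16-\tilde O(h)$. With $h$ a sufficiently small inverse polynomial and $\varepsilon$ a small constant, an $N^c$-tight certifier distinguishes the two cases.

**Logistic regression.** Here $\ell(t)=\log(1+\exp(-t))$, and the argument of each row must be linear in the weights. Introduce one more weight $w_0$. In the rows above, replace $t_0$, $e_i$ and $U_0$ by $w_0$, $w_0e_i$ and $w_0$, respectively, and give these rows the label $+1$. All uncertain cells now lie in the column of $w_0$.

The number $n'$ of these rows is even. Add $n'/2$ rows with label $-1$ whose only nonzero feature is a $1$ in the column of $w_0$. Add $d_0=\exp(w_0)-2$ to the coordinates. On the cube,
$$\partial_{w_0}=\frac{n'\,d_0}{2(1+\exp(w_0))}+\tilde O(h).$$
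The other expansions hold uniformly, with $a$ and $b$ evaluated at $w_0$. Both stay bounded away from zero when $|d_0|\le1/2$.

The same fixed point argument gives $w_0=\ln2+\tilde O(h)$. The prediction is then as before, except that $b$ is evaluated at $\ln2$ and the two sums in $\Phi$ are multiplied by $(\ln2)^4$ and $(\ln2)^2$. The constant gap remains. ∎
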